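# On the limits of rank-based order selection for bivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small an atom of a discrete spectral measure can be before every rank-based procedure miscounts the atoms. The $n$ observations follow a bivariate max-linear model wherever a coordinate is among its most extreme fraction $\ell/n$, with $\ell=\lfloor n^\kappa\rfloor$ and $0<\kappa<1$. Their dependence is otherwise unrestricted. The task is to decide whether a fixed model has acquired one more atom, in a given range of directions between two existing atoms. With known margins, the critical weight is $1/\ell$. For rank-based procedures we prove lower and upper bounds that agree up to logarithms, for every fixed model. The answer depends on arithmetic properties of the existing atoms. If at most two lie off the axes, or if their log-slopes have commensurable differences, the critical weight is $\max\{\ell^{-1},n^{-1/2}\ell^{-1/4}\}$. For almost every configuration with three or more atoms off the axes, it is $1/\ell$. With exactly three, ranks cause no polynomial loss if and only if $\kappa\le 2\mu/(3\mu-2)$, where $\mu$ is the irrationality exponent of a ratio of log-slope differences.

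*Keywords:* Diophantine approximation, max-linear models, minimax lower bounds, multivariate extremes, order selection, ranks

*2020 MSC:* Primary 62G32; Secondary 62C20, 11J82

## 1. Introduction

The joint extremes of a random vector are commonly summarized by a spectral measure, which records the directions of large observations once the margins have been put on a common scale. For max-linear factor models this measure has finitely many atoms [9], and these can be estimated by clustering [4, 10, 13]. The number of atoms is called the order of the model.

Deng, Tang and Bai [8] proved that a penalized silhouette criterion selects the order consistently. For a fixed model they also bounded its error probability, with an exponent at most of order $p_{\min}^2\ell$ [8, Proposition 5]. Here $p_{\min}$ is the smallest weight of an atom and $\ell$ measures the number of extremes. Their theory assumes standardized margins. Their data analysis standardizes by ranks, and they note that consistency extends to this setting [8, Remark 3]. This raises the question of how small a weight any improvement of their method could handle, and whether the passage to ranks affects the answer.

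The quantitative guarantees we know for ranks operate at the scale $\ell^{-1/2}$. Clémençon et al. [7] bound the deviations of the empirical spectral measure at this scale. Boulin and Bücher [6] recover the number of factors when the loadings exceed it, under a pure variable assumption that keeps the order below or equal to the dimension. Zhang et al. [14] give minimax bounds for the spectral measure in Wasserstein distance, a loss that does not determine the order. Outside extreme value theory, the closest work is that of Arias-Castro, Huang and Verzelen [2]. Their rank test detects a strongly dependent contamination of an independent sample when its proportion is $n^{-\beta}$ with $\beta<3/4$, and they leave smaller proportions open.

In this work, we consider a fixed bivariate max-linear model, assumed to hold in the tail only, and ask whether one further atom lies between two of its atoms. The main contribution is a lower bound for all rank-based selectors. Up to logarithms, the weight of the new atom must be at least
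$$
\max\left\{\ell^{-1},\ (n\,\ell^{1/2}\,\Omega)^{-1/2}\right\},
$$
where $\Omega$ measures how far the log-slopes of the existing atoms are from lying in a coarse arithmetic progression. The second contribution is a selector that attains this bound up to logarithms. The critical weight is always much smaller than $\ell^{-1/2}$, but it can be polynomially larger than with known margins.

The reason is that the existing atoms help to identify the margins. Observations generated by one factor lie exactly on a ray, so a plausible marginal transformation must keep every such ray straight. Commensurable rays leave all log-periodic transformations of a suitable period available, and these can bend a faint ray until it is invisible. Three generic rays leave almost none.

Section 2 describes the model and treats known margins. Section 3 states the main result and its consequences. The lower bound is proved in Section 4, and the selector is constructed and analyzed in Section 5. Section 6 concludes.

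Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$, the fixed model and the range of directions. They may change between occurrences. Inequalities are meant for large $n$. We write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

## 2. Background

### 2.1. Bivariate max-linear models

Let $X_a=\bigvee_{j=1}^k b_{aj}Z_j$, $a\in\{1,2\}$, where $k\ge2$ and the $Z_j$ are i.i.d. standard $\alpha$-Fréchet variables. The matrix $B=(b_{aj})$ is nonnegative, with nonzero and pairwise nonproportional columns. Put $u_j=b_{1j}^\alpha$ and $v_j=b_{2j}^\alpha$, and impose the standardization $\sum_j u_j=\sum_jv_j=1$. The spectral measure has one atom in the direction of each column, with weight proportional to the $\alpha$th power of the norm of that column.

We call $t_j=\ln(u_j/v_j)\in[-\infty,\infty]$ the *log-slope* of atom $j$. An atom is *interior* if its log-slope is finite. We label the interior atoms so that $t_1<\dots<t_m$, where $m\ge0$.

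It is convenient to work with $(X_1^{-\alpha},X_2^{-\alpha})$, so that small values are extreme. Its law $P_B$ has standard exponential margins and survival function $e^{-L}$, where
$$
L(x,y)=\sum_{j=1}^k \max(u_jx,v_jy)=x+y-\sum_{j=1}^m u_j\min(x,e^{-t_j}y).
$$
Differentiating shows that $P_B$ has two parts.

* On the ray $y=e^{t_j}x$, $j\le m$, it has a singular part with density $u_je^{-L}$ with respect to $x$.
* Off the rays, it has the Lebesgue density $L_xL_ye^{-L}$, where
$$
L_x=\sum_{j:\,t_j>\ln(y/x)}u_j,\qquad L_y=\sum_{j:\,t_j<\ln(y/x)}v_j. \tag{1}
$$

In particular, between two consecutive log-slopes the density is positive, and it is a function of $x$ times a function of $y$.

### 2.2. The order selection problem

Fix $B$. Fix also a compact interval $J$ of positive length, lying strictly between two consecutive log-slopes, which may be infinite. Set
$$
T=1+\max\{|t|:t\in J\cup\{t_1,\dots,t_m\}\}.
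$$

For $\tau\in J$, the vector $(p,pe^{-\tau})$ is a positive combination, with coefficients $O(p)$, of the two vectors $(u_j,v_j)$ whose log-slopes enclose $J$. Subtract these multiples from those two vectors, and add $(p,pe^{-\tau})$ as a new one. This defines a standardized model $B(p,\tau)$ of order $k+1$. The old atoms keep their locations, and the new atom has weight of order $p$. We take $p\le p_0$, with $p_0$ so small that no vector loses more than half its length.

By (1), passing from $B$ to $B(p,\tau)$ multiplies $L_x$ and $L_y$ by $1+O(p)$. Indeed, the new term enters either sum only where that sum is already bounded below.

Fix $\kappa\in(0,1)$, and let $\ell=\lfloor n^\kappa\rfloor$ and $q=\ell/n$. Let $\mathcal C(B)$ be the set of laws with standard exponential margins that coincide with $P_B$ on the tail region $\{x\wedge y\le q\}$. Of $n$ i.i.d. observations, a number of order $\ell$ fall in this region.

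A selector $\widehat k$ is *rank-based* if it is a possibly randomized function of the $n$ pairs of coordinatewise ranks. This includes every procedure that begins by applying the empirical distribution functions. For such selectors, only the copula matters, and the exponential margins are merely a normalization. Define
$$
\mathcal R_n(p)=\inf_{\widehat k}\Big\{\sup_{P\in\mathcal C(B)}P^{\otimes n}(\widehat k\ne k)+\sup_{p\le p'\le p_0,\ \tau\in J}\ \sup_{P\in\mathcal C(B(p',\tau))}P^{\otimes n}(\widehat k\ne k+1)\Big\},
$$
where the infimum is over rank-based selectors, which may depend on $B$ and $J$.

### 2.3. A reduction, and the case of known margins

The lower bounds use particular members of these classes. Take any $x^*\in[e^Tq,e^{T+1}q]$ and consider the survival function $e^{-\bar L}$, where
$$
\bar L(x,y)=L(x\wedge x^*,y)+(x-x^*)_+=x+y-\sum_{j=1}^m u_j\min(x,e^{-t_j}y,x^*). \tag{2}
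$$
It describes the coordinatewise minimum of a Poisson process on $(0,\infty]^2$ with the following intensity $\Lambda$. The segment $\{(x,e^{t_j}x):x\le x^*\}$ carries $u_j\,dx$. The lines $y=\infty$ and $x=\infty$ carry, respectively,
$$
\Big(1-\sum_{j\le m}u_j\mathbf 1\{x\le x^*\}\Big)dx,\qquad \Big(1-\sum_{j\le m}v_j\mathbf 1\{y\le e^{t_j}x^*\}\Big)dy .
$$
Write $\bar P_0$ for this law, and $\bar P_1$ for its analogue built from $B(p,\tau)$. The next lemma says that the new atom acts as a sparse contamination.

**Lemma 1.** *We have $\bar P_0\in\mathcal C(B)$ and $\bar P_1\in\mathcal C(B(p,\tau))$. Let $\varepsilon\nu$, with $\nu$ a probability measure, be the part of $\bar P_1$ on the new ray. It has $x$-density at most $p$ on $(0,x^*]$, so $\varepsilon\le Cpq$. If $p^2\ell\to0$, then*
$$
d_{TV}\left(\bar P_1^{\otimes n},\{(1-\varepsilon)\bar P_0+\varepsilon\nu\}^{\otimes n}\right)\to0 .
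$$

**Proof:** The margins in (2) are standard exponential, and the cap $x^*$ is inactive on the tail region. This gives the first claim.

The densities of $\bar P_0$ and $\bar P_1$ are as in Section 2.1, with $\bar L$ in place of $L$ and segments in place of rays. The two functions $\bar L$ differ by $O(pq)$. Their partial derivatives agree up to a factor $1+O(p)$, and equal one when $x\wedge y>Cq$. Hence $\bar P_1-\varepsilon\nu$ has density
$$
1+O(p\mathbf 1\{x\wedge y\le Cq\}+pq)
$$
with respect to $\bar P_0$. The squared Hellinger distance between $\bar P_1$ and the mixture is therefore $O(p^2q)=o(1/n)$. ∎

**Proposition 1.** *Suppose the selector may use the standardized observations themselves. Then the minimax risk tends to $1$ if $p\ell\to0$, and to $0$ if $p\ell\to\infty$.*

**Proof:** In the first case $n\varepsilon\to0$, and Lemma 1 applies. In the second, select $k+1$ when two observations in the tail region share a value of $\ln(y/x)$ in $J$. This has probability zero under $\mathcal C(B)$. Under the alternatives, the new ray receives a binomial number of such observations, with mean at least $cp\ell$. ∎

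The use of repeated ratios in max-linear models is familiar from [11]. Ranks do not preserve these repetitions.

## 3. The smallest detectable atom

### 3.1. The result

Define
$$
\Omega=\min_{\omega\in[1,\infty)}\Big\{\omega+\ell\max_{j\le m}\langle\omega(t_j-t_1)\rangle\Big\},\qquad
p_n^*=\max\left\{\frac1\ell,\ \frac1{(n\,\ell^{1/2}\,\Omega)^{1/2}}\right\}, \tag{3}
$$
where $\Omega=1$ if $m\le1$. Note that $1\le\Omega\le1+\ell$.

**Theorem 1.** *Fix $B$, $J$ and $\kappa\in(0,1)$ as in Section 2, and let $0<p_n\le p_0$.*

*(i) If $p_n\le p_n^*/\ln^3n$, then $\mathcal R_n(p_n)\to1$.*

*(ii) If $p_n\ge p_n^*\ln^3n$, then $\mathcal R_n(p_n)\to0$.*

The two parts are proved in Sections 4 and 5. To state their consequences, put $\theta_j=(t_j-t_1)/(t_2-t_1)$ when $m\ge2$. Recall that the irrationality exponent of an irrational $\theta$ is the supremum of those $\mu$ for which $\langle s\theta\rangle\le s^{1-\mu}$ has infinitely many solutions $s\in\mathbb N$. It lies in $[2,\infty]$, and equals $2$ for almost every $\theta$.

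**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) If $m\le2$, or if all $\theta_j$ are rational, then $p_n^*\asymp\max\{\ell^{-1},n^{-1/2}\ell^{-1/4}\}$.*

*(ii) If $m\ge3$ and some $\theta_j$ has irrationality exponent $2$, then $p_n^*=1/\ell$ for all large $n$.*

*(iii) If $m=3$ and $\theta_3$ is irrational with exponent $\mu$, then*
$$
\limsup_{n\to\infty}\frac{\ln(\ell p_n^*)}{\ln n}=\frac12\left\{\kappa\Big(\frac32-\frac1\mu\Big)-1\right\}_+ .
$$
*This vanishes exactly when $\kappa\le2\mu/(3\mu-2)$. The bound is read as $2/3$ when $\mu=\infty$, which by (i) is also its value for rational $\theta_3$.*

**Remark 1.** Take $m=3$ and $\kappa=0.9$. Up to logarithms, the critical weight is $n^{-0.725}$ if $\theta_3=3/2$, and $n^{-0.9}$ if $\theta_3=\sqrt2$. Models with rational $\theta_j$ are dense. Hence no guarantee for rank-based selection that holds on an open set of models can improve on the rate in Corollary 1(i), apart from logarithms. The bounds of [8] depend on the atoms through their number, their smallest weight and their separation. For $\kappa>2/3$ and $m\ge3$, an arbitrarily small change in the atoms can change the optimal exponent for ranks.

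### 3.2. An arithmetic estimate

The following lemma yields Corollary 1. It will also control a Fourier series in Section 5.

**Lemma 2.** *Let $m\ge2$, and put $\Gamma(s)=s+\ell\max_j\langle s\theta_j\rangle$ for $s\in\mathbb N$. Then*
$$
\min_s\Gamma(s)\asymp\Omega,\qquad \sum_{s\ge1}\frac{\ell}{\Gamma(s)^2}\le C\Big(\ln\ell+\frac{\ell}{\Omega^2}\Big).
$$

**Proof:** Let $h=t_2-t_1$. The choice $\omega=\lceil h\rceil s/h$ gives $\Omega\le C\Gamma(s)$. Conversely, let $\omega$ attain $\Omega$, and let $s$ be an integer nearest to $\omega h$. If $s=0$, then $\Omega\ge \ell h\ge c\Gamma(1)$. Otherwise $s\le C\omega$ and $\langle s\theta_j\rangle\le\langle\omega(t_j-t_1)\rangle+\theta_j\langle\omega h\rangle$, so $\Gamma(s)\le C\Omega$.

We next show that
$$
K(R):=\#\{s:\Gamma(s)\le R\}\le C(R/\Omega+R^2/\ell). \tag{4}
$$
Consider the lattice of vectors $\big(s,(\ell(s\theta_j-i_j))_{j\le m}\big)$ with $s,i_j\in\mathbb Z$. Give it the norm that adds the absolute value of the first coordinate to the maximum norm of the others. For each $s$ counted by $K(R)$, choose a lattice vector with first coordinate $s$ and norm $\Gamma(s)$.

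Suppose these vectors lie on one line through the origin. They are then distinct positive multiples of a lattice vector whose first coordinate is positive. That vector has norm at least $c\Omega$, so $K(R)\le CR/\Omega$.

Otherwise, for some $j$, their projections onto the first coordinate and the coordinate indexed by $j$ do not lie on one line through the origin. The projections are distinct points of a planar lattice of covolume $\ell$, and they lie in $[-R,R]^2$. Triangulating them together with the origin gives at least $K(R)-1\ge K(R)/2$ triangles, each of area at least $\ell/2$. This proves (4).

Now group the terms of the series according to $\Gamma(s)\in(R/2,R]$, with $R\ge c\Omega$ a power of two. By (4), a group with $R\le\ell$ contributes at most $C\{\ell/(R\Omega)+1\}$. Since $K(R)\le R$, a group with $R>\ell$ contributes at most $C\ell/R$. Summing finishes the proof. ∎

**Proof of Corollary 1:** In case (i), either $m\le1$ or a common denominator of the $\theta_j$ shows that $\Omega\le C$.

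Let $\theta_j$ have exponent $\mu$. For $\mu'>\mu$ we have $\langle s\theta_j\rangle\ge c_{\mu'}s^{1-\mu'}$ for all $s$, so $\Omega\ge c'_{\mu'}\ell^{1/\mu'}$. Since $\kappa<1$, this gives (ii).

Finally, let $m=3$ and $1<\mu'<\mu$. There are infinitely many $s$ for which $\Gamma(s)\le3s$ when $\ell=\lceil s^{\mu'}\rceil$. The sequence $\lfloor n^\kappa\rfloor$ takes every large integer value. Hence $\liminf\ln\Omega/\ln\ell=1/\mu$, and (iii) follows from (3). ∎

## 4. Lower bound via marginal deformations

We deform the margins so that the old rays barely move, while the new ray becomes a rough random curve. We then apply the second moment method for mixtures [12]. The problem of detecting points on an unknown curve in a random background was studied in [1].

### 4.1. Some preliminary estimates

Put $\eta=1/(\ell^{1/2}\ln n)$. The first lemma describes deformations of the old model that ranks cannot reveal, even when some additional points are held fixed.

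**Lemma 3.** *Let $\Phi_1,\Phi_2$ be piecewise smooth increasing bijections of $(0,\infty)$ that equal the identity beyond $Cq$. Suppose that $\Phi_1(x^*)=x^*$, that $|\Phi_a'-1|\le C\eta$ for $a\in\{1,2\}$, and that*
$$
|\Phi_2(e^{t_j}x)-e^{t_j}\Phi_1(x)|\le C\eta/n,\qquad x\le x^*,\ j\le m. \tag{5}
$$
*Fix at most $\ell^{1/2}$ of the $n$ observations, without ties. Draw the others independently, either from $\bar P_0$ or from its image under $\Phi=(\Phi_1,\Phi_2)$. Then the two laws of the ranks are within $o(1)$ in total variation, uniformly in $\Phi$ and in the fixed points.*

**Proof:** Suppose $n'\le n$ observations are drawn. Generate a Poisson process of intensity $n'\Lambda$, label its points independently and uniformly in $\{1,\dots,n'\}$, and take the coordinatewise minimum for each label. This gives a sample from $\bar P_0$. The image intensity $n'\Phi\Lambda$ gives a sample from the image law.

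The ranks are determined by the labels and by the two coordinate orderings of the Poisson points and the fixed points. It suffices to compare the laws of these orderings. We use the fact that the squared total variation distance between two Poisson processes is at most $\int(\sqrt{d\Lambda_1}-\sqrt{d\Lambda_2})^2$, where $\Lambda_1,\Lambda_2$ are their intensities.

*Step 1: restoring the densities.* The measure $\Phi\Lambda$ lives on the two lines at infinity and on $m$ increasing curves over $(0,x^*]$. Replace its densities on the two lines by those of $\Lambda$, and its $x$-density on curve $j$ by $u_j$.

The densities change by a factor $1+O(\eta)$ on a set of length $O(q)$. The only exception is near the jump points $e^{t_j}x^*$, on a set of length $O(\eta/n)$ by (5). The squared total variation cost is thus $O(\ell\eta^2+\eta)=o(1)$.

*Step 2: straightening the curves.* We replace the curves by the original segments, one at a time. To treat curve $j$, condition on all points not on it.

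Call a *cell* a pair consisting of a gap between their consecutive $x$-values and a gap between their consecutive $y$-values. Both the curve and the segment are increasing. Hence the numbers of their points in the cells determine the orderings, by the same rule in both cases. These numbers are independent Poisson variables.

For a given cell, let $\lambda/n$ and $\lambda'/n$ be the lengths of the sets of $x\le x^*$ at which the curve and the segment, respectively, lie in the cell. By (5), $|\lambda-\lambda'|\le C\eta$. Therefore
$$
(\sqrt\lambda-\sqrt{\lambda'})^2\le C\phi(\lambda\vee\lambda'),\qquad\text{where } \phi(r)=\min(\eta,\eta^2/r).
$$
It remains to show that $\mathrm E\sum_{\lambda>0}\phi(\lambda)\to0$. The argument for $\lambda'$ is the same.

The cells with $\lambda>0$ correspond to the intervals between consecutive breakpoints in $(0,x^*]$. Each other point supplies at most two breakpoints, one through each coordinate. The breakpoints of either kind supplied by Poisson points have intensity at most $Cn$. We distinguish four types of interval.

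* Intervals with $\lambda\ge1$ contribute $O(\ell\eta^2)$.
* Intervals with an endpoint at $0$, at $x^*$, or supplied by a fixed point contribute $O(\ell^{1/2}\eta)$.
* Intervals with $\lambda<1$ whose endpoints come from two distinct Poisson points contribute, in expectation, at most $C\ell\int_0^1\phi(r)\,dr\le C\ell\eta^2\ln n$.
* If both endpoints come from one Poisson point, that point lies on another curve or segment, at some abscissa $x$. The slopes are distinct, so the endpoints are at least $cx$ apart. Thus $\lambda<1$ forces $x\le C/n$, and the expected contribution is $O(\eta)$.

All four bounds tend to zero. ∎

Next we need a random Lipschitz function whose independent copies are rarely close, even at a very fine resolution.

**Lemma 4.** *For $\rho\in(0,1/4)$ there is a random piecewise linear, $1$-Lipschitz function $G$ on $[0,1]$, with $G(0)=G(1)=0$, that has the following property. If $\widetilde G$ is an independent copy and $W=\rho^{-1}\mathrm{Leb}\{r:|G(r)-\widetilde G(r)|\le\rho\}$, then*
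$$
\mathrm E\,W^K\le K!\,\{C\ln^2(1/\rho)\}^K,\qquad K\in\mathbb N .
$$

**Proof:** Choose $M$ with $2^{-M}\le\rho<2^{1-M}$. With $\zeta_{s,i}$ i.i.d. uniform on $[-1,1]$, set
$$
G(r)=\frac1{2M}\sum_{s=1}^M\sum_{i=1}^{2^s-1}\zeta_{s,i}\,\big(2^{-s}-|r-i2^{-s}|\big)_+ .
$$
At most two tents of each level overlap, so $G$ is $1$-Lipschitz.

Fix $0=r_0<r_1<\dots<r_K<1$, and let $d_i=\min(r_i-r_{i-1},1-r_i)$. Whenever $d_i\ge2^{1-M}$, take the level $s$ with $2^{-s}\in(d_i/4,d_i/2]$, and select the tent of that level centered nearest to $r_i$. This tent exceeds $d_i/8$ at $r_i$ and vanishes at $r_1,\dots,r_{i-1}$. In particular, the selected tents are distinct.

Condition on $\widetilde G$ and on the unselected coefficients, and reveal the selected coefficients in increasing order of $i$. The event $|G(r_i)-\widetilde G(r_i)|\le\rho$ does not involve later coefficients, and it has conditional probability at most $16M\rho/d_i$. When $d_i<2^{1-M}$, we ignore this event. In both cases the factor obtained is at most $32M\rho/(d_i+\rho)$. Hence
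$$
\mathrm E\,W^K\le K!\int_{r_1<\dots<r_K}\prod_{i=1}^K32M\Big(\frac1{r_i-r_{i-1}+\rho}+\frac1{1-r_i+\rho}\Big)\,dr .
$$
Integrating successively over $r_K,\dots,r_1$ gives $K!\,(CM^2)^K$. ∎

### 4.2. Proof of Theorem 1(i)

Write $p=p_n$, and note that $p^2\ell\to0$. Along indices with $p_n^*=1/\ell$, the claim follows from Proposition 1. We may therefore assume that
$$
np^2\ell^{1/2}\Omega\le\ln^{-6}n. \tag{6}
$$
If $m=0$, read $t_1$ as $0$ below.

*The deformation.* Multiplying a minimizer in (3) by a fixed integer, we obtain $\omega\ge\max(1,1/|J|)$ with
$$
\omega+\ell\max_j\langle\omega(t_j-t_1)\rangle\le C\Omega .
$$
Choose $\tau\in J$ with $\omega(\tau-t_1)\in\frac12+\mathbb Z$. Choose $x^*$ in Section 2.3 with $\omega\ln x^*\in\mathbb Z$. Choose $y^*\in[e^Tx^*,e^{T+1}x^*]$ with $\omega(\ln y^*-t_1)\in\mathbb Z$.

Let $A=\eta/\Omega$. Take $\sigma\in[n^{-3},2n^{-3}]$ such that $1/(2\omega\sigma)$ is an integer, and let $G$ be given by Lemma 4 with $\rho=\sigma/A$. Then $n^{-3}\le\rho<1/4$.

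Define a function $\gamma$ of period $1/\omega$ by $\gamma(z)=AG(2\omega z)$ on $[0,1/(2\omega)]$, and $\gamma=0$ on the other half of the period. Then
$$
|\gamma|+|\gamma'|\le C\eta,\qquad |\gamma(z+t_j-t_1)-\gamma(z)|\le2A\langle\omega(t_j-t_1)\rangle\le C\eta/\ell .
$$
Put
$$
\Phi_1(x)=xe^{\gamma(\ln x)}\quad(x\le x^*),\qquad \Phi_2(y)=ye^{\gamma(\ln y-t_1)}\quad(y\le y^*),
$$
and extend both maps by the identity. Since $x^*\le C\ell/n$, they satisfy the assumptions of Lemma 3 for every realization of $G$.

*Bending the new ray.* By Lemma 1, we may replace $\bar P_1$ by $(1-\varepsilon)\bar P_0+\varepsilon\nu$. We may also reassign to $\bar P_0$ the part of $\varepsilon\nu$ with $x<1/n$, at a total variation cost of at most $p$ for the whole sample. We keep the notation $\varepsilon\nu$ for the remainder.

Applying $\Phi$ to all observations leaves their ranks unchanged. The number of observations drawn from $\nu$ has mean $O(p\ell)=o(\ell^{1/2})$. Conditioning on these observations and applying Lemma 3, we find that the law of the ranks is within $o(1)$ of its law under
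$$
(1-\varepsilon)\bar P_0+\varepsilon\,\Phi\nu, \tag{7}
$$
uniformly in $G$.

Use the coordinates $(\ln x,\ln y-\tau)$. The measure $\varepsilon\nu$ lives on the points $(z,z)$ with $-\ln n\le z\le0$, and has $z$-density at most $pe^z$. By the choice of $\tau$, the image of such a point is
$$
\big(z+\gamma(z),\ z+\gamma(z+1/(2\omega))\big).
$$
As $z$ runs through a half-period $I$, this image stays in the square $I\times I$. One coordinate equals $z$, and the other is displaced by a rescaled copy of $AG$.

Replace the displaced coordinate by a uniform point of the interval of the grid $\sigma\mathbb Z$ that contains it. The point stays in its square, and its original coordinates move by at most $C\sigma$. The margins of (7) have bounded densities. The ranks therefore change with probability $O(n^2\sigma)=o(1)$.

Let $Q_G$ be the resulting law. It is the sum of $(1-\varepsilon)\bar P_0$ and a measure with a Lebesgue density $f_G$ in the present coordinates. We have shown that the laws of the ranks under $\bar P_1^{\otimes n}$ and under $\mathrm E\,Q_G^{\otimes n}$ are within $o(1)$ of each other.

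*The second moment.* Within a square, and at a given value $z$ of the undisplaced coordinate, $f_G$ is at most $pe^z/\sigma$ and is supported on one grid interval. There, the density $f_0$ of the absolutely continuous part of $\bar P_0$ is at least $ce^{2z}$. The intervals for $G$ and $\widetilde G$ coincide only where $|G-\widetilde G|\le\rho$.

There are $O(\omega\ln n)$ squares, each of side $1/(2\omega)$. Using (6), we obtain
$$
n\int\frac{f_Gf_{\widetilde G}}{f_0}\le Cnp^2(\ln n)\frac{\rho}{\sigma}W=Cnp^2\ell^{1/2}\Omega\,(\ln^2n)\,W\le\frac{CW}{\ln^4n}.
$$
Lemma 4 now gives
$$
1+\chi^2\big(\mathrm E\,Q_G^{\otimes n}\,\|\,\bar P_0^{\otimes n}\big)=\mathrm E\Big(1-\varepsilon^2+\int\frac{f_Gf_{\widetilde G}}{f_0}\Big)^n\le\mathrm E\,e^{CW/\ln^4n}\le\sum_{K\ge0}\Big(\frac C{\ln^2n}\Big)^K\to1 .
$$
Thus the laws of the ranks under $\bar P_0^{\otimes n}$ and $\bar P_1^{\otimes n}$ are within $o(1)$ in total variation. The two error probabilities of any rank-based selector sum to at least $1-o(1)$. A constant selector has risk one, so $\mathcal R_n(p_n)\to1$. ∎

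## 5. Order selection via calibrated ranks

### 5.1. The method

Choose $\delta\in(0,1)$ so that the points $t_1,\dots,t_m$ and the set $J$ are at mutual distances exceeding $4\delta$. We may assume that $J\subset[\tau_0-\delta/2,\tau_0+\delta/2]$ for some $\tau_0\in J$. In general, divide $J$ into finitely many such pieces and select $k+1$ if any piece does.

Split the sample into three subsamples of size $\lfloor n/3\rfloor$. The first finds linear relations among its unknown standardized values, the second estimates those values, and the third looks for a new ray.

**Step 1: links.** Let $i_0=e^{-20T}\ell/6$ and $x_0=e^{-20T}q/2$. In each coordinate $a\in\{1,2\}$, the *nodes* are the order statistics of the first subsample with ranks $i\in[e^{-20T}i_0,e^{20T}i_0]$. We measure both coordinates on the scale $z=\ln(\cdot/x_0)$, and write $z_{a,i}$ for the unobserved positions of the nodes.

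An observation of the first subsample, with ranks $(i,i')$ in this range, is a *link of class $j\le m$* if two conditions hold. First, $|\ln(i'/i)-t_j|\le\delta$. Second, some other observation of that subsample has both ranks within $\ln^2n$ of $(i,i')$.

Let $V$ be the linear space of arrays $g=(g_{a,i})$ such that, for each $j$, the difference $g_{2,i'}-g_{1,i}$ is the same for all links $(i,i')$ of class $j$. Write $\nabla g=(g_{a,i+1}-g_{a,i})_{a,i}$, and let $\|\nabla g\|$ be its Euclidean norm.

**Step 2: calibration.** Let $\widehat F_{a,i}$ be the fraction of the second subsample lying below node $i$ in coordinate $a$. Put
$$
\widetilde z_{a,i}=\psi(\widehat F_{a,i}),\qquad \psi(v)=\ln\{-\ln(1-v)/x_0\}.
$$
If any of these values is undefined, select $k$. If $m\le1$, set $\widehat z=\widetilde z$. Otherwise let $\widehat z$ minimize $\|\nabla(g-\widetilde z)\|$ over $g\in V$.

**Step 3: search.** Let $\mathcal Q$ be the rectangle bounded by the $x$-nodes of ranks $\lfloor i_0\rfloor,\lfloor e^\delta i_0\rfloor$ and the $y$-nodes of ranks $\lfloor e^{\tau_0}i_0\rfloor,\lfloor e^{\tau_0+\delta}i_0\rfloor$. For $(x,y)\in\mathcal Q$, define $S(x,y)=\widehat z_{2,i'}-\widehat z_{1,i}$, where $i$ and $i'$ are the last nodes not exceeding $x$ and $y$.

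Arrange the observations of the third subsample that fall in $\mathcal Q$ into disjoint pairs, in order of their indices. For an interval $U$ and a pair $(x,y),(\bar x,\bar y)$, put
$$
\xi_U=\mathbf 1_U(S(x,y))+\mathbf 1_U(S(\bar x,\bar y))-\mathbf 1_U(S(x,\bar y))-\mathbf 1_U(S(\bar x,y)).
$$
Select $k+1$ if some interval $U$ satisfies
$$
\sum_{\text{pairs}}\xi_U>\Big(10\ln n\sum_{\text{pairs}}\xi_U^2\Big)^{1/2}. \tag{8}
$$
Otherwise select $k$.

**Remark 2.** Every step is a function of the ranks. The selector does not use $p$ or $\Omega$, and it uses the $t_j$ only to choose the constants $T,\delta$ and to sort the links into classes.

### 5.2. Some deterministic estimates

Put $w=C_0\ln n/\ell$, with $C_0$ a large constant. Call the first subsample *regular* if the following hold.

* **(R1)** We have $z_{a,i}=\ln(i/i_0)+O(\ell^{-1/3})$ for all nodes. Consecutive nodes are at most $w$ apart, and every interval of length $w$ contains at most $C\ln n$ nodes.
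* **(R2)** Every link of class $j$ lies on ray $j$, so that $z_{2,i'}-z_{1,i}=t_j$.
* **(R3)** Every subinterval of $[-10T,10T]$ of length $w$ contains the first coordinate of a link of each class.

By (R2), the true array $z$ belongs to $V$. The next lemma shows that an element of $V$ with small increments is nearly an affine function of $z$. Its proof uses the Fourier treatment of small divisors familiar from the study of circle maps [3].

**Lemma 5.** *Suppose $m\ge2$ and the first subsample is regular. There are linear functionals $\beta,\beta_1,\beta_2$ on $V$ such that, for all $g\in V$ and all nodes with $|z_{a,i}|\le2T$,*
$$
|g_{a,i}-\beta_a(g)-\beta(g)z_{a,i}|^2\le C\ln^3n\,\Big(1+\frac\ell{\Omega^2}\Big)\|\nabla g\|^2,\qquad \beta(g)^2\le C\ell\ln^2n\,\|\nabla g\|^2 .
$$

**Proof:** Write $E=\ln^2n\,\|\nabla g\|^2$. Call a function $\varphi$ on a fixed interval *small* if
$$
\ell\int\varphi^2+\ell^{-1}\int(\varphi')^2\le CE.
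$$
The inequality $\|\varphi\|_\infty^2\le C\|\varphi\|_2^2+2\|\varphi\|_2\|\varphi'\|_2$ shows that a small function satisfies $\|\varphi\|_\infty^2\le CE$. Smallness is preserved by bounded sums, by translations, and by multiplication with a fixed smooth function.

*Interpolation.* At each point of the grid $\ell^{-1}\mathbb Z$ in $[-12T,12T]$, let $f_a$ equal the value of $g_a$ at the last node not exceeding that point. Interpolate linearly. By (R1) and the Cauchy–Schwarz inequality, $\int(f_a')^2\le C\ell E$. Moreover,
$$
|f_a(z)-g_{a,i}|^2\le C\ln n\sum_{s:\,|z_{a,s}-z|\le3w}(g_{a,s+1}-g_{a,s})^2\qquad\text{if }|z-z_{a,i}|\le w. \tag{9}
$$

Let $c_j$ be the common value of $g_{2,i'}-g_{1,i}$ on class $j$, and put
$$
d_j(z)=f_2(z+t_j)-f_1(z)-c_j,\qquad |z|\le10T .
$$
By (R2) and (R3), both terms can be compared with their values at a link within distance $w$. Integrating (9) gives $\int d_j^2\le Cw\ln n\,\|\nabla g\|^2\le CE/\ell$. Hence each $d_j$ is small.

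*Periodization.* Put $h_j=t_j-t_1$ and $h=h_2$. The function
$$
f_1(z+h_j)-f_1(z)-(c_j-c_1)=d_j(z)-d_1(z+h_j) \tag{10}
$$
is small on $[-8T,8T]$. Set $\beta=(c_2-c_1)/h$. By (10) and the bound on $f_1'$, we have $\beta^2\le C\ell E$, which is the second claim.

Let $f(z)=f_1(z)-\beta z$, so that $f(\cdot+h)-f$ is small. Take a smooth function $\chi$ supported in $[-h,h]$ with $\sum_{s\in\mathbb Z}\chi(z+sh)=1$, and define
$$
f^\circ(z)=\sum_{s\in\mathbb Z}\chi(z+sh)f(z+sh).
$$
This function has period $h$. Also,
$$
f^\circ(z)-f(z)=\sum_s\chi(z+sh)\{f(z+sh)-f(z)\}
$$
is small on $[-5T,5T]$, by telescoping.

It follows that $\int_0^h\{(f^\circ)'\}^2\le C\ell E$. By (10), it also follows that $f^\circ(\cdot+h_j)-f^\circ$ differs on $[0,h]$ from a constant by a small function. Let $\widehat f_s$ be the Fourier coefficients of $f^\circ$. Since $|e^{2\pi\mathrm i s\theta_j}-1|\ge4\langle s\theta_j\rangle$, Parseval's identity gives
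$$
\sum_{s\ne0}|\widehat f_s|^2\,\frac{\Gamma(|s|)^2}{\ell}\le CE .
$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$
\|f^\circ-\widehat f_0\|_\infty^2\le CE\,(\ln\ell+\ell/\Omega^2).
$$

Take $\beta_1=\widehat f_0$ and $\beta_2=\widehat f_0+c_1-\beta t_1$. All constructions above are linear in $g$. The first claim now follows from (9), the smallness of $f^\circ-f$, and the identity $f_2(z)=f_1(z-t_1)+c_1+d_1(z-t_1)$. ∎

### 5.3. Proof of Theorem 1(ii)

All probability estimates below are uniform over the laws appearing in $\mathcal R_n$. We first check regularity.

**Lemma 6.** *The first subsample is regular with probability tending to one.*

**Proof:** The margins are standard exponential, so Chernoff bounds and a union bound give (R1). They also show that, on the original scale, consecutive order statistics of rank at most $\ell/4$ are within $C\ln n/n$ of each other.

On the relevant part of the tail region, ray $j$ has $x$-density bounded below. For $C_0$ large, every interval in (R3) therefore contains the first coordinates of two observations from that ray, with probability tending to one. By (R1), their ranks differ by $O(\ln n)$ in both coordinates, so they are links of class $j$. This gives (R3).

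By (R1), a link of class $j$ has log-slope within $2\delta$ of $t_j$. It therefore lies on ray $j$ or comes from the absolutely continuous part, whose density is at most one. In the latter case it is within $C\ln^3n/n$, in both coordinates, of another observation in $[0,q]^2$. The expected number of such pairs is at most
$$
Cn^2q(\ln^3n/n)^2=Cq\ln^6n\to0 .
$$
This gives (R2). ∎

We now combine Lemma 5 with the independence of the subsamples. As in least squares estimation on graphs [5], the error of a linear functional is governed by its norm relative to $\|\nabla g\|$. Put
$$
\Delta=\ln^3n\,\Big(\frac1\ell+\frac1{\ell^{1/2}\Omega}\Big),
$$
and note that $\Delta\to0$.

**Lemma 7.** *With probability tending to one, there are numbers $\beta_0$ and $\beta$, determined by the first two subsamples, such that $|\beta|\le1/2$ and*
$$
\sup_{(x,y)\in\mathcal Q}\big|S(x,y)-\beta_0-(1+\beta)\ln(y/x)\big|\le C\Delta. \tag{11}
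$$

**Proof:** Condition on a regular first subsample, and let $F_{a,i}=\psi^{-1}(z_{a,i})$ be the mean of $\widehat F_{a,i}$. With probability tending to one, at all nodes,
$$
|\widehat F-F|\le C(\ell\ln n)^{1/2}/n,\qquad 0\le\nabla\widehat F,\ \nabla F\le C\ln n/n .
$$
On the relevant range, $|\psi'|\le C/q$ and $|\psi''|\le C/q^2$. Hence the error $e=\widetilde z-z$ is $O((\ln n/\ell)^{1/2})$. If $m\le1$, then $\Omega=1$, and (11) holds with $\beta_0=\beta=0$.

Let $m\ge2$. By the mean value theorem, entry by entry,
$$
\nabla e=\psi'(F)\,\nabla(\widehat F-F)+r,\qquad |r|\le C(\ln n/\ell)^{3/2}. \tag{12}
$$
In particular, $\|r\|\le C\ln^{3/2}n/\ell$.

Since $z\in V$, the array $\widehat g=\widehat z-z$ lies in $V$, and $\nabla\widehat g$ is the orthogonal projection of $\nabla e$ onto $\nabla V$. Let $\varphi$ be a linear functional on $V$, determined by the first subsample, with $|\varphi(g)|\le R\|\nabla g\|$. There is then a vector $\vartheta\in\nabla V$, also determined by the first subsample, such that $\|\vartheta\|\le R$ and
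$$
\varphi(\widehat g)=\vartheta^\top\nabla\widehat g=\vartheta^\top\nabla e .
$$

The first term of (12) contributes to $\vartheta^\top\nabla e$ a sum of independent centered variables, one for each observation of the second subsample. Each is bounded by $CR/\ell$, and their total variance is at most $CR^2\ln n/\ell^2$. Bernstein's inequality bounds the sum by $CR\ln n/\ell$, outside an event of probability $n^{-2}$. Including the remainder gives
$$
|\varphi(\widehat g)|\le CR\ln^{3/2}n/\ell.
$$

Apply this to the $O(\ell)$ functionals in Lemma 5. We obtain $\beta(\widehat g)=o(1)$, and
$$
|\widehat z_{a,i}-\beta_a(\widehat g)-\{1+\beta(\widehat g)\}z_{a,i}|\le C\Delta\qquad\text{whenever }|z_{a,i}|\le2T .
$$
Consecutive nodes are within $w\le C\Delta$ of each other, so (11) follows. ∎

**Proof of Theorem 1(ii):** Condition on the first two subsamples, and assume the conclusions of Lemmas 6 and 7. The rectangle $\mathcal Q$ lies in the tail region and meets none of the old rays.

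*Order $k$.* The density on $\mathcal Q$ has product form. Exchanging the second coordinates within a pair preserves the law and changes the sign of $\xi_U$. Given the number of pairs, the variables $\xi_U$ are thus independent and symmetric.

Condition also on their absolute values. Hoeffding's inequality then bounds the probability of (8) by $n^{-5}$ for each fixed $U$. The function $S$ takes at most $\ell^2$ values, so at most $\ell^4$ intervals need to be considered. The error probability tends to zero.

*Order $k+1$.* Let the true parameters be $p\in[p_n,p_0]$ and $\tau\in J$. The absolutely continuous part gives $\mathcal Q$ mass of order $q^2$, and the new ray gives it mass of order $pq$. With probability tending to one, the number of pairs is therefore $N\asymp\ell(q+p)$. An observation in $\mathcal Q$ lies on the new ray with probability $\pi\asymp p/(q+p)$. In particular, $N\pi\asymp p\ell$ and $p\le C\pi$.

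By (11), there is an interval $U$ of length $O(\Delta)$ such that the set $\{S\in U\}$ contains the part of the new ray in $\mathcal Q$ and is contained in the strip $|\ln(y/x)-\tau|\le C\Delta$.

Let $P^\circ$ be $P_B$ conditioned on $\mathcal Q$. It is a product law, and $P^\circ(S\in U)\le C\Delta$. Now consider the true law conditioned on $\mathcal Q$. Both its absolutely continuous part and the product of its margins have density $1+O(\pi)$ with respect to $P^\circ$. Consequently,
$$
\mathrm E\,\xi_U=2\pi+O(\pi\Delta)\ge\pi,\qquad \mathrm E\,\xi_U^2\le C(\pi+\Delta).
$$

Since $\Delta/n\le2(p_n^*)^2\ln^3n$ and $p\ge p_n^*\ln^3n$, we have
$$
N(\pi+\Delta)\le C\Big(p\ell+\frac{\ell^2\Delta}{n}\Big)\le\frac{C(p\ell)^2}{\ln^3n}.
$$
By the inequalities of Chebyshev and Markov, with probability tending to one,
$$
\sum_{\text{pairs}}\xi_U\ge cp\ell,\qquad\sum_{\text{pairs}}\xi_U^2\le\frac{(p\ell)^2}{\ln^2n}.
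$$
Hence (8) holds, and the selector returns $k+1$. ∎

## 6. Summary and Discussion

For every fixed bivariate max-linear tail model, we have determined, up to logarithms, the smallest weight at which ranks reveal one additional atom between two existing ones. This shows how far the order selection guarantees of [8] can be improved in that setting. With standardized margins the limit is $1/\ell$. With ranks it is $p_n^*$, which is polynomially larger for commensurable atoms once $\kappa>2/3$, and equals $1/\ell$ for almost every configuration with at least three interior atoms.

Several questions remain open. We have not identified the exact logarithmic factor. The lower bound uses the freedom to modify the dependence outside the tail region, and a model assumed to hold everywhere would allow more observations to be used. The upper bound concerns a single additional atom, and we do not claim that a silhouette criterion attains it. Finally, in higher dimensions an atom links several margins at once, and it would be of interest to find the analogue of $\Omega$ there.
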